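# Sharp Bin Size Thresholds in Covariate Adjusted Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In covariate adjusted regression, a response and $p$ predictors are seen only after multiplication by unknown functions of an observed confounder. The coefficients can be estimated by binning the confounder, fitting least squares in each bin and averaging. We ask how many observations a bin must hold. We assume positive Lipschitz distortions, a positive Lipschitz confounder density on a compact interval, and predictors with a continuous, rapidly decreasing density. One limit theorem covers every confounder-based binning with bins of length $o_p(n^{-1/4})$, and gives a necessary and sufficient condition for root-$n$ consistency. Nearest neighbor binning (NB) is inconsistent, with a Cauchy limit, at $p+1$ observations per bin. It loses a logarithmic factor at $p+2$ and is root-$n$ consistent from $p+3$ on. Equidistant binning (EB), with sparse bins merged until they hold $p+1$ observations, is root-$n$ consistent only if the average bin size is at least of order $\log n$. For a uniform confounder the threshold is $\frac12\log n+p\log\log n$, where the limit is a normal–Cauchy convolution. Merging up to $p+2$ lowers the threshold to order $\log\log n$. Merging up to $p+3$ removes it, after which either method can have the smaller limiting variance. If the predictor density may be unbounded, NB also needs bins of order $\log n$.

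**Keywords:** Cauchy limit; Equidistant binning; Merging; Multiplicative effects; Nearest neighbor binning; Root-$n$ consistency.

**Running Title:** Bin Size in CAR

## 1. Introduction

Clinical measurements such as blood pressure or the concentration of a plasma protein often scale with the build of the patient, and a regression between two of them may reflect little more than this shared dependence. Covariate adjusted regression (CAR) treats each recorded variable as a latent variable multiplied by an unknown function of an observed confounder $U$, for instance body mass index (Şentürk and Müller (2005)). The original estimator, equidistant binning (EB), cuts the range of $U$ into $m$ equal cells, fits a linear regression in each and averages the fits.

Şentürk and Nguyen (2006) added a local polynomial estimator and nearest neighbor binning (NB), in which all bins hold the same number of observations. In their simulations NB had a smaller variance than EB, and the local polynomial estimator did better still. They required only that each bin hold enough observations for its fit to exist, and merged sparser EB cells with a neighbor. We ask how many observations a bin needs for the average of the fits to converge at the root-$n$ rate, and whether the answer separates EB from NB.

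The available distribution theory avoids small bins. Şentürk and Müller (2006) proved that EB is asymptotically normal when $\sqrt n\ll m\ll n/\log n$, for bounded predictors and twice differentiable distortions. Much of the later work replaces binning by smoothing and calibration (Cui, Guo, Lin and Zhu (2009); Delaigle, Hall and Zhou (2016)). Groups of fixed size have been used to fit varying coefficient models (Peng, Xie and Zhao (2018)), and local fits are known to be capable of infinite variance (Seifert and Gasser (1996)).

The closest analogue is the averaging of unit-level regressions in short panels. Graham and Powell (2012) showed that the just-identified case is irregular and proposed trimming. Pesaran and Yang (2026) give sufficient moment conditions for root-$n$ consistency in heterogeneous panels, which for one normal predictor call for six observations per unit; otherwise they trim under an assumed Pareto tail. For normal predictors, the number $p+3$ found below can be anticipated from the mean of the inverse Wishart distribution. The underlying tail exponent is familiar for matrices with independent entries (Rudelson and Vershynin (2009)). For general designs, Mourtada (2022) bounds inverse moments of the sample covariance matrix once the sample size exceeds a multiple of the dimension.

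Here we find the limit law of the untrimmed CAR estimator for random and unequal bin sizes, down to the smallest possible. The predictors may be dependent and nonnormal, provided that they have a continuous, rapidly decreasing density. The estimators are defined in Section 2, and the general theorem and the thresholds for EB and NB are given in Section 3. They show that with equally many bins, EB and NB can converge at different rates, and that the cause is the point at which merging stops. Section 4 compares the two procedures once this cause is removed, and Section 5 applies the results to the simulation design of Şentürk and Nguyen (2006). Conditions and proofs are in the Appendix.

## 2. Covariate Adjusted Regression

We observe $n$ independent copies of $(U,\tilde X_1,\dots,\tilde X_p,\tilde Y)$, where $p\ge1$, $U\in[0,1]$ and

$$Y=\sum_{s=0}^p\gamma_sX_s+e,\qquad \tilde Y=\psi(U)Y,\qquad \tilde X_s=\phi_s(U)X_s. \tag{1}$$

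Here $X_0=\phi_0=1$ and $E\psi(U)=E\phi_s(U)=1$. The confounder $U$, the vector $X=(X_1,\dots,X_p)^{\mathrm T}$ and the error $e$ are independent. The first two have densities $f$ and $g$, and $e$ has mean zero and variance $\sigma^2$. We fix one coefficient $\gamma_r$, $0\le r\le p$, and assume $\mu_r=EX_r\ne0$.

Given $U=u$, the regression of $\tilde Y$ on the distorted predictors is linear, with coefficients $\beta_s(u)=\gamma_s\psi(u)/\phi_s(u)$. Binning estimators are sample versions of the identity $E\{\beta_r(U)\tilde X_r\}=\gamma_rE\tilde X_r$. Partition $[0,1]$ into intervals $B_j$. Let bin $B_j$ hold $L_j$ observations, with design matrix $\tilde{\mathbf X}_j$, response vector $\tilde{\mathbf Y}_j$ and least squares coefficients $\hat\beta_{sj}$. Then

$$\hat\gamma_r=\frac{\sum_j\hat\beta_{rj}\sum_{U_i\in B_j}\tilde X_{ri}}{\sum_i\tilde X_{ri}}=\frac{\sum_ja(\tilde{\mathbf X}_j)^{\mathrm T}\tilde{\mathbf Y}_j}{\sum_i\tilde X_{ri}},\qquad a(\mathbf X)=\Big(\sum_iX_{ri}\Big)\mathbf X(\mathbf X^{\mathrm T}\mathbf X)^{-1}\iota_r, \tag{2}$$

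where $\iota_r$ is the unit vector for coordinate $r$. The vector $a(\mathbf X)$ does not change when a predictor column is rescaled, and

$$\sum_ia_i(\mathbf X)X_{si}=1(s=r)\sum_iX_{ri},\qquad s=0,\dots,p. \tag{3}$$

Call a binning *admissible* if it has three properties:

- it is determined by $U_1,\dots,U_n$ and, possibly, an independent randomization;
- every $L_j\ge p+1$;
- the greatest bin length $\Delta=\max_j|B_j|$ is $o_p(n^{-1/4})$.

*EB with floor $F$*, for a fixed $F\ge p+1$, starts from $m$ cells of equal length. While some bin has fewer than $F$ observations, one such bin is joined to an adjacent bin. The *merging rule* that makes these choices may depend in any way on the confounder values and the randomization. We write $\lambda=n/m$. Şentürk and Nguyen (2006) suggest $F=\lambda=p+1$. Their wording can also be read as counting the intercept in $p$, which gives $F=\lambda=p+2$, and we cover both readings.

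*NB with size $L$* groups the ordered confounder values $L$ at a time, adding any remainder to the last bin.

## 3. Limit Distributions

Let $\mathbf X$ be the design matrix of $k$ independent undistorted observations, and let $\Gamma=(EX_sX_t)_{s,t=0}^p$. Put $h=\gamma_r(\psi-\phi_r)$ and

$$v(k)=\frac{E|a(\mathbf X)|^2}{k},\qquad v(\infty)=\mu_r^2(\Gamma^{-1})_{rr},\qquad \tau^2(k)=\frac{\sigma^2E\psi^2(U)\,v(k)+EX_r^2\,Eh^2(U)}{\mu_r^2}. \tag{4}$$

The large-bin variance studied by Şentürk and Müller (2006) is $\tau^2(\infty)$.

Both $v(p+1)$ and $v(p+2)$ are infinite. Their place is taken by two positive constants $\kappa_1$ and $\kappa_2$, defined in (10), which measure how often a bin is nearly singular. For $p=1$,

$$\kappa_1=2\pi E|e_1-e_2|\int|x|g^2(x)\,dx,\qquad \kappa_2=9\sqrt3\,\pi\sigma^2\int x^2g^3(x)\,dx .$$

We write $\mathcal N$ and $\mathcal C$ for independent standard normal and standard Cauchy variables, and $\Rightarrow$ for convergence in distribution. The error has *exact order* $x_n$ if both $|\hat\gamma_r-\gamma_r|/x_n$ and its reciprocal are $O_p(1)$.

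### 3.1. Limits under general binning

Let $\mathcal U_n$ be the $\sigma$-field generated by the confounder values and the bins. Let $u_j$ be the midpoint of $B_j$ and $\psi_j=\psi(u_j)$. Let $N_1$ and $N_2$ count the bins of sizes $p+1$ and $p+2$, and define

$$\begin{aligned}
b_n&=N_1+(N_2\log n)^{1/2}+n^{1/2},\qquad \alpha_n=\kappa_1\sum_{L_j=p+1}\psi_j,\qquad S_n=\sum_{L_j\ge p+3}\psi_j^2L_jv(L_j),\\
s_n^2&=\kappa_2\log n\sum_{L_j=p+2}\psi_j^2+\sigma^2S_n+\mathrm{var}(X_r)\sum_ih^2(U_i),\\
T_n&=(\hat\gamma_r-\gamma_r)\sum_i\tilde X_{ri}-\mu_r\sum_ih(U_i).
\end{aligned} \tag{5}$$

**Theorem 1.** *Assume conditions C1–C4 of the Appendix, and let the binning be admissible.*

*(a) Uniformly for $t$ in bounded sets,*

$$E\big(e^{\mathrm itT_n/b_n}\mid\mathcal U_n\big)=\exp\Big(-\frac{\alpha_n|t|}{b_n}-\frac{s_n^2t^2}{2b_n^2}\Big)+o_p(1).$$

*(b) The error has exact order $b_n/n$. In particular, $\hat\gamma_r$ is root-$n$ consistent if and only if*

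$$N_1=O_p(\sqrt n)\qquad\text{and}\qquad N_2=O_p(n/\log n).$$

*(c) Suppose that, for some constants $c_n>0$, the triple $(\alpha_n/c_n,\ s_n^2/c_n^2,\ n/c_n^2)$ converges in probability to a constant $(\alpha,s^2,\omega)$. Then*

$$n\mu_r(\hat\gamma_r-\gamma_r)/c_n\Rightarrow\alpha\,\mathcal C+\{s^2+\omega\mu_r^2Eh^2(U)\}^{1/2}\mathcal N .$$

Thus bins of size $p+1$ alter the limit law even when they hold only a fraction of order $n^{-1/2}$ of the data. No admissible binning produces a first-order bias, so merging need not be randomized to prevent one.

### 3.2. Limits under equidistant binning

The behavior of EB is governed by

$$A_n=\frac{\sqrt n\,\lambda^p}{(p+1)!}\int_0^1\psi f^{p+1}e^{-\lambda f}\,du,\qquad A_n'=\frac{\lambda^{p+1}\log n}{(p+2)!}\int_0^1\psi^2f^{p+2}e^{-\lambda f}\,du. \tag{6}$$

**Theorem 2.** *Assume C1–C4, $m/n^{1/4}\to\infty$ and $m=O(n)$. The following hold for EB under every merging rule.*

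*(a) Let $F=p+1$. The error has exact order $(1+A_n)/\sqrt n$. If $A_n\to A<\infty$, then*

$$\sqrt n(\hat\gamma_r-\gamma_r)\Rightarrow\tau(\infty)\,\mathcal N+(\kappa_1A/\mu_r)\,\mathcal C .$$

*If $A_n\to\infty$ and $\lambda\to\infty$, then $\sqrt n(\hat\gamma_r-\gamma_r)/A_n\Rightarrow(\kappa_1/\mu_r)\,\mathcal C$.*

*(b) Let $F=p+2$. The error has exact order $\{(1+A_n')/n\}^{1/2}$. If $\lambda\to\infty$, then*

$$\sqrt n(\hat\gamma_r-\gamma_r)\big/\{\tau^2(\infty)+\kappa_2A_n'/\mu_r^2\}^{1/2}\Rightarrow\mathcal N .$$

*(c) Let $F\ge p+3$. The error has exact order $n^{-1/2}$. If $\lambda\to\infty$, then $\sqrt n(\hat\gamma_r-\gamma_r)\Rightarrow\tau(\infty)\,\mathcal N$.*

*(d) If $F\le p+2$, then $E\hat\gamma_0^2=\infty$ for every $m\ge2$ and $n\ge2F$.*

With floor $p+1$ and bounded $\lambda$, the quantity $A_n$ is of order $\sqrt n$, so EB is inconsistent. Root-$n$ consistency begins at $\lambda\sim\log n/(2f_*)$, where $f_*=\min f$.

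For a uniform confounder the transition can be located to within a constant. Write

$$\lambda=\tfrac12\log n+p\log\log n+x_n .$$

Then EB is root-$n$ consistent if and only if $x_n$ is bounded below, and $\sqrt n(\hat\gamma_r-\gamma_r)$ has a normal limit if and only if $x_n\to\infty$. If $x_n\to x$, part (a) applies with $A=e^{-x}/\{2^p(p+1)!\}$.

With floor $p+2$, root-$n$ consistency begins at $\lambda\sim(\log\log n)/f_*$. With floor $p+3$ the average bin size need not grow at all.

### 3.3. Limits under nearest neighbor binning

**Theorem 3.** *Assume C1–C4, and use NB with size $L=o(n^{3/4})$.*

*(a) If $L=p+1$, then $\hat\gamma_r-\gamma_r\Rightarrow\kappa_1\mathcal C/\{(p+1)\mu_r\}$.*

*(b) If $L=p+2$, then $(n/\log n)^{1/2}(\hat\gamma_r-\gamma_r)$ has a centered normal limit with variance $\kappa_2E\psi^2(U)/\{(p+2)\mu_r^2\}$.*

*(c) If $L\to k\in\{p+3,p+4,\dots,\infty\}$, then $\sqrt n(\hat\gamma_r-\gamma_r)\Rightarrow\tau(k)\,\mathcal N$. For finite $k$ we have $\tau(\infty)<\tau(k)<\infty$.*

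For example, with about $n/(p+3)$ bins NB is root-$n$ consistent, whereas EB with that many cells and floor $p+1$ is inconsistent.

That a fixed size suffices depends on the regularity of $g$ in C4. Without it, logarithmic bins are both necessary and sufficient.

**Theorem 4.** *Use NB with $p+1\le L=O(\sqrt n)$, and consider the models that satisfy C1–C3 and have bounded predictors with a density. If $\liminf L/\log n>0$, then $\hat\gamma_r$ is root-$n$ consistent in every such model. If $\liminf L/\log n=0$, there is such a model in which $|\hat\gamma_r-\gamma_r|\to\infty$ in probability along a subsequence.*

## 4. Comparison of the Binning Procedures

With floor $p+3$, EB has the same rate as NB, and their variances can be compared. For $X\sim\mathrm N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and $k\ge p+3$,

$$v(k)=v(\infty)+\frac{\eta_r}{k-p-2},\qquad \eta_r=\begin{cases}(p+2)\mu^{\mathrm T}\Sigma^{-1}\mu+p,&r=0,\\ \{(p+2)\mu_r^2+\Sigma_{rr}\}(\Sigma^{-1})_{rr},&r\ge1.\end{cases} \tag{7}$$

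**Theorem 5.** *Assume C1–C4 with normal predictors. Fix an integer $k\ge p+3$, and use EB with floor $p+3$ and $n/m\to k$. Every subsequential limit law of $\sqrt n(\hat\gamma_r-\gamma_r)$ has mean zero and variance*

$$\tau^2(k)+\frac{\sigma^2\eta_r}{\mu_r^2\,k}\int_0^1\psi^2(1-f)\,du+O(k^{-2}),$$

*where the constant in the last term depends only on the model.*

NB with size $k$ has limiting variance $\tau^2(k)$. For large $k$ the ranking is therefore decided by the sign of the integral, whenever it is nonzero. Both signs occur for every nonconstant $f$: NB is better if $\psi\propto1/f$, and EB is better if $\psi\propto f$. Each bin adds a cost roughly proportional to $\psi_j^2$, and NB places more of its bins where $f$ is large.

## 5. Application to a Simulation Design

Şentürk and Nguyen (2006) simulated $p=3$ normal predictors, which we take to be independent, with means $(2,0.5,1)$ and standard deviations $(1.5,0.25,1)$. Their sample sizes ran from 50 to 600, with about 7 to 10 observations per bin for the uniform confounder.

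Over this range, $\frac12\log n+3\log\log n$ runs from 6.0 to 8.8. If the floor was $p+1$, their EB runs therefore lie close to the transition in Theorem 2(a). Under either reading of the floor, Theorem 2(d) shows that the mean squared error of the EB intercept is infinite. Both facts are consistent with the outlying runs that they report removing.

Their second confounder is normal, truncated at three standard deviations. After rescaling to $[0,1]$ it has $f_*\approx0.027$, so the asymptotic threshold for floor $p+1$ is about $19\log n$. The integral in Theorem 5 is positive for this confounder, since their $\psi^2$ is strictly convex and $f$ is symmetric and unimodal. It is zero for the uniform confounder. This agrees with their finding that NB gains more in the normal case.

Table 1 shows the cost of fixed bins, computed from (7). For the intercept and the uniform confounder, $\tau^2(7)=1.71$ and $\tau^2(\infty)=0.53$. Bins of size seven thus account for 69% of the limiting variance of NB. The local polynomial estimator improved on NB by 63% and 58% in the reported runs with bins of about this size. This sets a limit against small samples and is only suggestive, but it points to bin size as the main source of the improvement.

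## 6. Discussion

Under C1–C4, a single bin can be fitted with $p+1$ observations, but an average of equally sized bins needs $p+3$ for the root-$n$ rate. NB can enforce this directly. EB, as previously described, leaves some smaller bins by chance, and they dominate the error unless the average bin size grows quickly enough. Merging until every bin holds $p+3$ observations restores the rate and requires no other change to the algorithm.

Our conditions and those of Şentürk and Müller (2006) are not nested. We allow unbounded predictors, Lipschitz distortions and a wider range of $m$ at both ends, while they allow predictors without a density and do not require $\psi>0$. We have treated one coefficient at a time, and have not shown that the bound $o_p(n^{-1/4})$ on bin lengths is necessary. The smallest usable bandwidth for the local polynomial estimator remains to be determined.

## Appendix

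### Technical Conditions

*C1.* The density $f$ is Lipschitz on $[0,1]$, and $f_*=\min f>0$.

*C2.* The functions $\psi,\phi_1,\dots,\phi_p$ are positive and Lipschitz on $[0,1]$, with $E\psi(U)=E\phi_s(U)=1$.

*C3.* $U$, $X$ and $e$ are independent, $Ee=0$, $0<\sigma^2<\infty$ and $\mu_r\ne0$.

*C4.* The density $g$ is continuous on $\mathbb R^p$, and $\sup_x(1+|x|)^Jg(x)<\infty$ for every $J$.

Below, $C$ is a constant that may change from line to line, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm.

Let $\mathbf X$ and $\mathbf e$ be the design matrix and errors of $k\ge p+1$ independent undistorted observations. A *$\delta$-perturbation* of $\mathbf X$, for $0\le\delta\le1/2$, is a matrix $\mathbf X'$ with entries $X'_{si}=c_{si}X_{si}$, where the $c_{si}$ are constants, $c_{0i}=1$ and $|c_{si}-1|\le\delta$. Put $G=\mathbf X^{\mathrm T}\mathbf X/k$ and $G'=\mathbf X'^{\mathrm T}\mathbf X'/k$.

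We first choose coordinates that isolate near-singularity. Write the predictor columns of $\mathbf X'$ as $\mathbf 1\bar x^{\mathrm T}+HZ$, where $H$ is a fixed $k\times(k-1)$ matrix with orthonormal columns orthogonal to $\mathbf 1$. Let $\mathbf b\in\mathbb R^p$ be $\bar x_r\iota_r$ if $r\ge1$ and $-\bar x$ if $r=0$. The usual formulas for slopes and intercept give

$$a(\mathbf X')=1(r=0)\mathbf 1+kHZ(Z^{\mathrm T}Z)^{-1}\mathbf b .$$

Outside a null set, make the following measurable choices. Take an orthogonal matrix $O=O(\bar x)$ with first column $\mathbf b/|\mathbf b|$, and write $ZO=(w,W)$, where $w$ is a single column. Take an orthogonal matrix $(P,Q)$, depending on $W$, such that the $p-1$ columns of $P$ span those of $W$. Set

$$z=Q^{\mathrm T}w\in\mathbb R^{k-p},\qquad \xi=(\sqrt k\,\bar x,\ W,\ P^{\mathrm T}w).$$

Each step applies to one block of coordinates an orthogonal map that depends only on the others. The map from the predictors to $(\xi,z)$ therefore preserves the norm and, by Fubini's theorem, Lebesgue measure. For fixed $\xi$ its inverse is affine in $z$. Since $Qz$ is the residual of $w$ after regression on $W$,

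$$a(\mathbf X')=1(r=0)\mathbf 1+a^\circ,\qquad a^\circ=D\,Vz/|z|^2 . \tag{8}$$

Here $D=k|\mathbf b|\le\sqrt k|\xi|$ and $V=HQ$ depend only on $\xi$, and $V$ has orthonormal columns.

Let $q'(\xi,z)$ be the product of the $k$ row densities, written in these coordinates, and let $q$ be the same function for $\delta=0$. By C4, for fixed $k$ and every $J$,

$$q'(\xi,z)\le C_J(1+|\xi|)^{-J}(1+|z|)^{-J},\qquad q'(\xi,z)\to q(\xi,0)\ \text{ as }(\delta,z)\to0. \tag{9}$$

Define, with the expectation taken over $\mathbf e$,

$$\kappa_1=\pi\int D\,E|V^{\mathrm T}\mathbf e|\,q(\xi,0)\,d\xi\quad(k=p+1),\qquad \kappa_2=\pi\sigma^2\int D^2q(\xi,0)\,d\xi\quad(k=p+2). \tag{10}$$

These are finite by (9). Choose $x_0$ with $g(x_0)>0$. For small $\delta$, $q'$ is bounded away from zero when $\bar x$ is near $x_0$ and the other coordinates are small. Hence $\kappa_1,\kappa_2>0$. The same lower bound and (8) show that $E|a(\mathbf X')|^2=\infty$ for $k\le p+2$ and small $\delta$, because $|z|^{-2}$ is not locally integrable in dimension one or two.

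LEMMA 1. *As $(t,\delta)\to0$, uniformly over $\delta$-perturbations,*

$$1-E\exp(\mathrm it\,a^{\circ\mathrm T}\mathbf e)=\{1+o(1)\}\times\begin{cases}\kappa_1|t|,&k=p+1,\\ \kappa_2t^2\log(1/|t|),&k=p+2.\end{cases}$$

*Proof.* For a unit vector $y$, put $\chi_y(s)=1-E\exp(\mathrm is\,y^{\mathrm T}\mathbf e)$. Then $|\chi_y(s)|\le\min(2,\sigma^2s^2/2)$, and $\chi_y(s)/s^2\to\sigma^2/2$ as $s\to0$.

If $k=p+1$, the substitution $z=tDx$ turns the left side into

$$|t|\iint D\,\chi_V(1/x)\,q'(\xi,tDx)\,dx\,d\xi .$$

By (9) and dominated convergence, $q'$ may be replaced by $q(\xi,0)$ in the limit. The imaginary part of $\chi_V(1/x)$ is odd and integrable, so

$$\int\chi_V(1/x)\,dx=E\int\frac{1-\cos(sV^{\mathrm T}\mathbf e)}{s^2}\,ds=\pi E|V^{\mathrm T}\mathbf e| .$$

This proves the first case.

If $k=p+2$, write $z=\rho\vartheta$ with $\vartheta$ on the unit circle. The regions $\rho\le|t|$ and $\rho\ge1$ contribute $O(t^2)$. Between them put $\rho=|t|^x$, $0<x<1$. This region contributes

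$$t^2\log(1/|t|)\iiint(\rho/t)^2\,\chi_{V\vartheta}(tD/\rho)\,q'(\xi,\rho\vartheta)\,dx\,d\vartheta\,d\xi .$$

For each $x$, both $\rho$ and $t/\rho$ tend to zero. The integrand therefore tends to $\sigma^2D^2q(\xi,0)/2$, and it is dominated by $CD^2(1+|\xi|)^{-J}$. The triple integral tends to $\kappa_2$. ∎

LEMMA 2. *(a) For each $\nu>0$, both $E\|G'^{-1}\|^{\nu/2}$ and $E\{|a(\mathbf X')|^2/k\}^{\nu/2}$ are bounded, uniformly over $k>p+\nu$ and all perturbations.*

*(b) As $\delta\to0$, $E|a(\mathbf X')|^2/k-v(k)\to0$, uniformly over $k\ge p+3$ and all $\delta$-perturbations.*

*(c) For $k\ge p+3$ we have $v(\infty)<v(k)\le C$, and $v(k)\to v(\infty)$ as $k\to\infty$.*

*Proof.* (a) First fix $k$. For $s\ge1$, the $s$th diagonal entry of $(\mathbf X'^{\mathrm T}\mathbf X')^{-1}$ is $|z|^{-2}$, with $z$ constructed for $r=s$. By (9), $z$ has a bounded density on $\mathbb R^{k-p}$, so $|z|^{-1}$ has bounded moments of each order below $k-p$. The remaining diagonal entry is $1/k+\bar x^{\mathrm T}(Z^{\mathrm T}Z)^{-1}\bar x$, which is at most $1+|\bar x|^2\,\mathrm{tr}(Z^{\mathrm T}Z)^{-1}$. Hölder's inequality gives the first bound for this $k$.

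For uniformity we use a standard blocking argument. Let $k_0$ be the least integer above $p+\nu$, and take $M=\lfloor k/k_0\rfloor$ disjoint blocks of $k_0$ rows, with normalized Gram matrices $G'_l$. Then $G'\succeq(2M)^{-1}\sum_lG'_l$, and Jensen's inequality gives

$$\|G'^{-1}\|^{\nu/2}\le2^{\nu/2}M^{-1}\sum_l\|G_l'^{-1}\|^{\nu/2}.$$

Finally,

$$|a(\mathbf X')|^2/k=G_{0r}'^2(G'^{-1})_{rr}\le\|G'^{-1}\|\,\mathrm{tr}\,G' ,$$

and every moment of $\mathrm{tr}\,G'$ is uniformly bounded. The second bound follows from the first, applied with an order between $\nu$ and $k_0-p$, and Hölder's inequality.

(b) We have $\|G'-G\|\le C\delta\,\mathrm{tr}\,G$. By (a), $G$ lies in a compact set of positive definite matrices with probability arbitrarily close to one, uniformly in $k$. Since $|a|^2/k$ is a continuous function of the Gram matrix, its change tends to zero in probability, uniformly. Part (a) with $\nu=5/2$ gives uniform integrability.

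(c) Boundedness follows from (a), and convergence from uniform integrability and $G\to\Gamma$. Put $c=G_{0r}\iota_r$ and $x=\mu_r\Gamma^{-1}\iota_r\neq0$. Then

$$v(k)=E\,c^{\mathrm T}G^{-1}c=v(\infty)+E(c-Gx)^{\mathrm T}G^{-1}(c-Gx).$$

Any entry of $c-Gx$ other than the $r$th is a nonzero polynomial in the predictors, so the last expectation is positive. ∎

LEMMA 3. *Let $k\ge p+7$, let $\mathbf X'$ be a $\delta$-perturbation, and let $d_{si}$ be constants with $|d_{si}|\le\delta$. Then*

$$R=\sum_{s,i}d_{si}\{a_i(\mathbf X')X_{si}-1(s=r)X_{ri}\}$$

*can be written as $R^{(1)}+R^{(2)}$, where $ER^{(1)}=0$, $\mathrm{var}\,R^{(1)}\le Ck\delta^2$ and $E|R^{(2)}|\le Ck\delta^2$.*

*Proof.* Let $R^{(1)}$ be the same sum with $a(\mathbf X)$ in place of $a(\mathbf X')$. For fixed $s$, the variables $\zeta_i=a_i(\mathbf X)X_{si}-1(s=r)X_{ri}$ are exchangeable, and they sum to zero by (3). Since $a(\mathbf X)=G_{0r}\mathbf XG^{-1}\iota_r$, Lemma 2(a) with $\nu=6$ and Hölder's inequality give $E\zeta_i^2\le C$. The $\zeta_i$ thus have mean zero and covariances $-E\zeta_1^2/(k-1)$. Hence $\mathrm{var}\sum_id_{si}\zeta_i\le2k\delta^2E\zeta_1^2$.

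The identity $G'^{-1}-G^{-1}=G'^{-1}(G-G')G^{-1}$, with $\mathrm{tr}\,G\ge1$ and $\|G^{-1}\|\ge1$, gives

$$|a(\mathbf X')-a(\mathbf X)|\le C\delta\sqrt k\,(\mathrm{tr}\,G)^2\|G^{-1}\|\,\|G'^{-1}\| .$$

Also $|R^{(2)}|\le C\delta(k\,\mathrm{tr}\,G)^{1/2}|a(\mathbf X')-a(\mathbf X)|$. Hölder's inequality and Lemma 2(a) with $\nu=6$ complete the proof. ∎

### Proof of Theorem 1

By admissibility and the Glivenko–Cantelli theorem, there are constants $\epsilon_n\to0$ such that, with probability tending to one,

$$\Delta\le\epsilon_nn^{-1/4}\qquad\text{and}\qquad\max_jL_j\le\epsilon_nn .$$

The predictors and errors are independent of $\mathcal U_n$. We may therefore work along an arbitrary nonrandom sequence of confounder values and bins with these two properties. Convergence along every such sequence is uniform convergence over them.

*Decomposition.* In bin $j$, put

$$c_{si}=\phi_s(U_i)/\phi_s(u_j),\qquad d_{si}=\gamma_s\{\psi(U_i)-\psi_jc_{si}\}.$$

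By C2, $|c_{si}-1|$ and $|d_{si}|$ are at most $C|B_j|$. By scale invariance, $a(\tilde{\mathbf X}_j)=a(\mathbf X_j')$, which we call $a_j$. Since $\gamma_s\psi(U_i)X_{si}=\gamma_s\psi_jX'_{si}+d_{si}X_{si}$, equation (3) applied to $\mathbf X'_j$ gives

$$T_n=\sum_j\psi_ja_j^{\mathrm T}\mathbf e_j+\sum_ih(U_i)(X_{ri}-\mu_r)+\sum_j(R_j+R_j^e). \tag{11}$$

Here $R_j$ has the form in Lemma 3, and $R_j^e=\sum_{U_i\in B_j}\{\psi(U_i)-\psi_j\}a_{ji}e_i$.

*Remainders.* For $L_j\ge p+7$, $R_j^e$ is centered with variance at most $C\Delta^2L_j$. By Lemma 3 and independence across bins, these bins contribute $O_p(\Delta\sqrt n+n\Delta^2)$ to the last sum in (11). For $L_j<p+7$,

$$|R_j|+|R_j^e|\le C|B_j|(1+|a_j|)(|\mathbf X_j|+|\mathbf e_j|).$$

By Lemma 2(a) with $\nu=7/8$, Hölder's inequality and the independence of the errors, the $3/4$th moment of this bound is at most $C|B_j|^{3/4}$. The function $x^{3/4}$ is subadditive and $\sum_j|B_j|^{3/4}\le n^{1/4}$, so these bins contribute $O_p(n^{1/3})$. The last sum in (11) is therefore $o_p(\sqrt n)$.

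In bins with $L_j\le p+2$, replace $a_j$ by $a_j^\circ$ and delete the terms of the second sum. The change is centered, with variance $O(N_1+N_2)=o(b_n^2)$. What remains is a sum of three independent parts, which we divide by $b_n$.

*Bins of size $p+1$.* By Lemma 1, this part has characteristic function $\exp(-\alpha_n|t|/b_n)+o(1)$.

*Bins of size $p+2$.* Put $x=b_n^2/n\ge1$. Since $N_2/b_n^2\le\min(1/\log n,1/x)$,

$$0\le\frac{N_2(2\log b_n-\log n)}{b_n^2}\le\frac{\log x}{(x\log n)^{1/2}}\le(\log n)^{-1/2}.$$

Lemma 1 now gives the characteristic function

$$\exp\Big(-\frac{\kappa_2t^2\log n}{2b_n^2}\sum_{L_j=p+2}\psi_j^2\Big)+o(1).$$

*Larger bins.* The variables $\Theta_j=|a_j|^2/L_j$ are independent. By Lemma 2 they have bounded moments of order $5/4$, and $E\Theta_j=v(L_j)+o(1)$ uniformly. For independent centered variables, $E|\sum Y_j|^{5/4}\le2\sum E|Y_j|^{5/4}$ (von Bahr and Esseen (1965)). As $\sum_j(L_j/n)^{5/4}\to0$, it follows that, over these bins,

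$$\sum_j\psi_j^2|a_j|^2=S_n+o_p(n),\qquad \max_j|a_j|^2=o_p(n).$$

Given the predictors, $b_n^{-1}\sum\psi_ja_j^{\mathrm T}\mathbf e_j$ is thus a weighted sum of independent and identically distributed errors whose largest weight tends to zero in probability. Its conditional characteristic function is $\exp\{-t^2\sigma^2S_n/(2b_n^2)\}+o_p(1)$, and the leading term is nonrandom. The second sum in (11) is a function of the predictors, with bounded weights. It supplies the factor $\exp\{-t^2\mathrm{var}(X_r)\sum_ih^2(U_i)/(2b_n^2)\}+o(1)$.

*Conclusion.* Multiplying the factors proves (a) for each $t$. By Lemma 2(c), $(\alpha_n+s_n)/b_n$ lies between two positive constants. Every subsequence therefore has a further subsequence along which $T_n/b_n\Rightarrow\alpha\mathcal C+s\mathcal N$, with $C^{-1}\le\alpha+s\le C$. This gives uniformity on bounded sets of $t$.

These limit laws are tight and have uniformly bounded densities. So $T_n/b_n$ is tight, and the upper limit of its conditional probability of lying within $\epsilon$ of any $\mathcal U_n$-measurable point is at most $C\epsilon$.

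Now let the confounder values be random again. The sum $\sum_ih(U_i)$ is $\mathcal U_n$-measurable, and $n^{-1/2}\sum_ih(U_i)$ has a centered normal limit with variance $Eh^2(U)$. Also $n^{-1}\sum_i\tilde X_{ri}\to\mu_r\ne0$. Part (b) follows. In (c) we have $b_n/c_n=O_p(1)$, so the result follows by conditioning on $\mathcal U_n$ and applying (a) at $tb_n/c_n$. ∎

### Proof of Theorem 2

Let $K_1,\dots,K_m$ be the cell counts. Call a cell *full* if $K_l\ge F$ and *deficient* otherwise. Every merger involves a bin with no full cell. Hence a final bin contains at most one full cell, and it contains a deficient cell unless it is a single cell.

Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). In particular, for every $k$ and every set $I$ of cells,

$$P(K_l\le k\text{ for all }l\in I)\le\prod_{l\in I}P(K_l\le k). \tag{12}$$

By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity, and that it stays on one side of $\log^2n$.

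*Admissibility.* If $\lambda\ge\log^2n$, all counts exceed any fixed number with probability tending to one, and then $\Delta=1/m$. Otherwise, since $\lambda$ is bounded below, $P(K_l<F)$ is bounded away from one. By (12) the longest run of deficient cells is $O_p(\log n)$, so $\Delta=O_p(n^{-1}\log^3n)$.

*Bounded $\lambda$.* Count the cells that, together with both neighbors, hold exactly $F$ observations each. Such a cell is never merged. By the Poisson approximation to three cell counts, the expected number of such cells is at least $n/C$. Changing one $U_i$ changes their number by at most six, so its variance is $O(n)$ by the Efron–Stein inequality.

The number of final bins of size $F$ is thus of order $n$, with probability tending to one. Here $A_n$ is of order $\sqrt n$ and $A_n'$ of order $\log n$. Theorem 1(b) gives the exact orders in (a)–(c).

*The case $\lambda\to\infty$.* For fixed $k$, bins of size at most $k$ hold at most $km=o(n)$ observations. By Lemma 2(c),

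$$S_n/n\to E\psi^2(U)\,v(\infty)\quad\text{in probability}. \tag{13}$$

If $\lambda\ge\log^2n$, then $A_n$ and $A_n'$ tend to zero, $N_1=N_2=0$ with probability tending to one, and Theorem 1 gives (a)–(c).

Suppose then that $\lambda<\log^2n$. By C1, $EK_l=\lambda f(u)+O(\lambda^2/n)$ for $u$ in cell $l$. Hence, for fixed $k$ and uniformly in $l$ and such $u$,

$$P(K_l=k)=\{1+o(1)\}\{\lambda f(u)\}^ke^{-\lambda f(u)}/k! .$$

Let $\varphi$ be $\psi$ or $\psi^2$, with value $\varphi_l$ at the midpoint of cell $l$. Put

$$\Xi=\sum_l\varphi_l1(K_l=F),\qquad M=\frac m{F!}\int_0^1\varphi\,(\lambda f)^Fe^{-\lambda f}\,du .$$

Then $E\Xi\sim M$. The expected number of deficient cells is $O(M/\lambda)$, and that of cells with $K_l\le F+1$ is $O(\lambda M)$.

Write $\Xi$ as the difference of $\sum\varphi_l1(K_l\le F)$ and $\sum\varphi_l1(K_l\le F-1)$. By (12), the terms of each sum have nonpositive covariances, so $\mathrm{var}\,\Xi=O(M)$. The sum $\sum_{L_j=F}\varphi(u_j)$ differs from $\Xi$ by at most a constant times the number of deficient cells. Therefore

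$$\sum_{L_j=F}\varphi(u_j)=M+o_p(M+\sqrt n). \tag{14}$$

For $F=p+1$, take $\varphi=\psi$, so that $M=\sqrt nA_n$. Then (14) evaluates $\alpha_n$. Moreover,

$$N_2\log n=O_p(M\log^3n)=o_p\{(M+\sqrt n)^2\},$$

so bins of size $p+2$ are negligible. For $F=p+2$, take $\varphi=\psi^2$, so that $M\log n=nA_n'$, while $\alpha_n=0$. For $F\ge p+3$ we have $N_1=N_2=0$.

Parts (a)–(c) now follow from (13) and Theorem 1, along subsequences on which $A_n$ and $A_n'$ converge in $[0,\infty]$. The respective normalizations are $c_n=\sqrt n(1+A_n)$, $c_n=\{n(1+A_n')\}^{1/2}$ and $c_n=\sqrt n$.

*Part (d).* With positive probability the first cell holds exactly $F$ observations, whose confounder values are as close together as we wish, and the second cell holds all the others. The first cell is then a final bin. Up to column scaling, its design is a $\delta$-perturbation with small $\delta$. Given $\mathcal U_n$ and the predictors, the variance of $\hat\gamma_0$ is at least $\sigma^2(\min\psi)^2|a_1|^2/n^2$. This has infinite expectation, as noted after (10). ∎

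### Proof of Theorem 3

The empirical distribution function of $U$ has uniform error $O_p(n^{-1/2})$. Hence $f_*\Delta\le2L/n+O_p(n^{-1/2})$, and NB is admissible. For Lipschitz $\varphi$, $n^{-1}\sum_jL_j\varphi(u_j)\to E\varphi(U)$ in probability, with or without the last bin. Apply Theorem 1(c) with $c_n=n$ in (a), $c_n=(n\log n)^{1/2}$ in (b) and $c_n=\sqrt n$ in (c). The inequalities in (c) follow from Lemma 2(c). ∎

### Proof of Theorem 4

Suppose first that $\liminf L/\log n>0$. In each bin take $M=\lfloor L/(p+1)\rfloor$ disjoint blocks of $p+1$ undistorted observations. Let $\theta$ be the probability that the Gram matrix of one block has an eigenvalue below $\epsilon$. Since $X$ has a density, $\theta\to0$ as $\epsilon\to0$. The probability that this happens in at least half the blocks of a given bin is at most $2^M\theta^{M/2}$, which is $o(1/n)$ for a small fixed $\epsilon$.

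Thus $\max_j\|G_j^{-1}\|\le C$ with probability tending to one. The predictors are bounded and $\Delta=o_p(1)$, so the same holds for $\max_j\|G_j'^{-1}\|$ and $\max_{j,i}|a_{ji}|$.

Identity (11) does not use C4. On the event just described, its terms involving errors are centered with variance $O(n)$, given $\mathcal U_n$ and the predictors. Also $\sum_j|R_j|\le C\sum_j|B_j|L_j\le CL$. Hence $T_n=O_p(\sqrt n)$, which proves the first claim.

For the second, choose increasing sample sizes $n_l$ at which $lL\le\frac12\log_2n_l$. Let $X$ be uniform on $[1,1+n_l^{-2}]^p$ with probability $2^{-l}$, $l\ge1$. Take normal errors and $\psi=\phi_s=1$.

At $n=n_l$, a bin of size $L$ is drawn entirely from component $l$ with probability at least $n^{-1/2}$. Some bin is so drawn with probability tending to one. For that bin, (3) with $s=0$ and with $s=\max(r,1)$ gives, for the latter $s$,

$$\Big|\sum_ia_i(X_{si}-1)\Big|\ge L .$$

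By the Cauchy–Schwarz inequality, $|a|\ge n^2$. Given the confounder values and predictors, $\hat\gamma_r-\gamma_r$ is then normal with standard deviation at least $\sigma n/2$. ∎

### Proof of Theorem 5

For normal predictors, $Z^{\mathrm T}Z$ is Wishart with $k-1$ degrees of freedom and independent of $\bar x$. Its inverse has mean $\Sigma^{-1}/(k-p-2)$. Since $|a|^2=k1(r=0)+k^2\mathbf b^{\mathrm T}(Z^{\mathrm T}Z)^{-1}\mathbf b$, formula (7) follows. Consequently,

$$S_n=v(\infty)\sum_jL_j\psi_j^2+\eta_r\sum_j\psi_j^2\Big(1+\frac{p+2}{L_j-p-2}\Big). \tag{15}$$

The first sum is $nE\psi^2(U)+o_p(n)$. As $S_n/n$ is bounded, it is enough to evaluate the second for large $k$.

Call a cell *sparse* if it holds less than half its expected count. By Chebyshev's inequality this has probability $O(1/k)$. By the Efron–Stein inequality, there are at most $Cm/k$ sparse cells with probability tending to one. For large $k$, cells that are not sparse are full.

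Every final bin other than a single nonsparse cell therefore contains a sparse cell and at most one nonsparse cell. There are $O(m/k)$ such bins, they cover $O(m/k)$ cells, and for them the last factor in (15) is at most $p+3$. For the other bins it is $1+O(1/k)$. With probability tending to one,

$$\frac{S_n}n=v(\infty)E\psi^2(U)+\frac{\eta_r}k\int_0^1\psi^2du+O(k^{-2})=v(k)E\psi^2(U)+\frac{\eta_r}k\int_0^1\psi^2(1-f)\,du+O(k^{-2}).$$

Pass to a subsequence along which $(n^{-1/2}\sum_ih(U_i),\,S_n/n)\Rightarrow(Y_0,S)$. By Theorem 1(a),

$$\sqrt n\,\mu_r(\hat\gamma_r-\gamma_r)\Rightarrow\mu_rY_0+\{\sigma^2S+\mathrm{var}(X_r)Eh^2(U)\}^{1/2}\mathcal N,$$

with $\mathcal N$ independent of $(Y_0,S)$. This limit has mean zero and variance $\sigma^2ES+EX_r^2\,Eh^2(U)$. The expansion of $S_n/n$ gives the result. ∎

## References

Cui, X., Guo, W., Lin, L. and Zhu, L. (2009). Covariate-adjusted nonlinear regression. *Annals of Statistics* **37**, 1839–1870.

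Delaigle, A., Hall, P. and Zhou, W.-X. (2016). Nonparametric covariate-adjusted regression. *Annals of Statistics* **44**, 2190–2220.

Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* **80**, 2105–2152.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics* **11**, 286–295.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* **50**, 2157–2178.

Peng, H., Xie, C. and Zhao, J. (2018). Fast inference procedures for semivarying coefficient models via local averaging. arXiv:1810.04448.

Pesaran, M. H. and Yang, L. (2026). Estimation of average effects in short $T$ heterogeneous panels. arXiv:2310.11680.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics* **62**, 1707–1739.

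Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association* **91**, 267–275.

Şentürk, D. and Müller, H. G. (2005). Covariate-adjusted regression. *Biometrika* **92**, 75–89.

Şentürk, D. and Müller, H. G. (2006). Inference for covariate adjusted regression via varying coefficient models. *Annals of Statistics* **34**, 654–679.

Şentürk, D. and Nguyen, D. V. (2006). Estimation in covariate-adjusted regression. *Computational Statistics and Data Analysis* **50**, 3294–3310.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* **36**, 299–303.

**Table 1:** The factor $v(L)/v(\infty)$ by which bins of fixed size $L$ inflate the error component of the variance, for the three-predictor design of Section 5. Finite entries are computed from (7).

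| $L$ | $\gamma_0$ | $\gamma_1$ | $\gamma_2$ | $\gamma_3$ | Exact order of the NB error |
|---|---|---|---|---|---|
| 4 | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $1$ |
| 5 | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $(\log n/n)^{1/2}$ |
| 6 | 5.74 | 6.56 | 6.25 | 7.00 | $n^{-1/2}$ |
| 7 | 3.37 | 3.78 | 3.63 | 4.00 | $n^{-1/2}$ |
| 10 | 1.95 | 2.11 | 2.05 | 2.20 | $n^{-1/2}$ |
| 20 | 1.32 | 1.37 | 1.35 | 1.40 | $n^{-1/2}$ |
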